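# Robust Sparse Phase Retrieval Revisited: Short Proofs of Consistency, Optimality and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yan, Xiu and Liu studied phase retrieval with the Huber loss and an $\ell_{1/2}$ penalty. Their main results are the consistency of the estimator, a fixed point inclusion for global minimizers, and a convergence theorem with rates for a majorization-minimization (MM) algorithm. We give short proofs of all three. Consistency follows from one convexity inequality and one variance computation, under fewer hypotheses. The fixed point inclusion follows from a majorization valid on the whole space. Convergence follows by splitting the objective into finitely many analytic pieces. Two of the original statements need a qualification, as we show by examples: the statistical rate requires that the signal does not vanish too fast, and the condition for linear convergence omits a term coming from the outliers. We prove the linear rate with this term restored. We also prove it with no condition at all for almost every choice of sampling vectors.

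## 1 Introduction

In phase retrieval (PR), a signal $x^\diamond\in\mathbb H^p$, where $\mathbb H=\mathbb R$ or $\mathbb C$, is to be estimated from
$$b_i=|a_i^{\mathrm H}x^\diamond|^2+\varepsilon_i,\qquad 1\le i\le n.$$
For sparse signals and contaminated data, Fan, Yan, Xiu and Liu [1] proposed to minimize
$$F(x)=f(x)+\lambda R(x),\qquad f(x)=\frac1n\sum_{i=1}^n h\big(|a_i^{\mathrm H}x|^2-b_i\big),\qquad R(x)=\sum_{j=1}^p|x_j|^{1/2}.$$
Here $\lambda>0$, and $h$ is the Huber function with threshold $\alpha>0$. It equals $u^2/2$ for $|u|\le\alpha$ and $\alpha|u|-\alpha^2/2$ elsewhere.

### 1.1 Literature Survey

The consistency proof in [1] treats three ranges of the error by three different arguments. It controls the noise with covering nets and exponential inequalities. In linear Huber regression, large errors can instead be rescaled into a region of strong convexity [2, 3], and symmetric noise needs no moments [4]. We borrow this rescaling. Since $F$ is not convex, we apply it to each residual and leave the signal unchanged. Li, Ruan and Zhang [5] recently analyzed PR with convex Lipschitz losses, but their results concern stationary points near the signal and have no penalty.

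For the algorithm, the standard route is an abstract convergence theorem for Kurdyka–Łojasiewicz (KL) functions [6, 7, 8]. It rests on limiting subdifferentials and the nonsmooth KL inequality. The argument in [1] follows this route, and adds generalized Jacobians and a nonsmooth mean value theorem for the linear rate.

The work closest to our convergence analysis is that of Zeng, Lin and Xu [9]; see also [10, 11]. They show that thresholding iterations eventually fix their support, and that a nonsingular Hessian on the support gives the KL exponent $1/2$. We use both ideas. Their rate results concern real variables and a loss that is $C^2$ at the limit. Here the loss is only $C^1$, and in the complex case the Hessian at a critical point is singular whenever it exists.

Our telescoping estimate is the classical one of Łojasiewicz in the discrete form of [12], and the resulting rates are those of [6]. The splitting into pieces resembles the rule of Li and Pong [13] for a minimum of finitely many functions. Removing the phase direction is standard in PR [14]. Generic nondegeneracy for a different sparse model appears in [15].

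### 1.2 Our Contributions

1. *(Statistical Guarantee)* One deterministic inequality, Lemma 3.1, replaces the three ranges in the proof of [1, Theorem 3.2]. A variance computation replaces the covering argument. The stability condition, the moment condition on $\alpha$ and the sub-exponential tails are no longer needed; see Theorem 3.2.

2. *(Optimality Theory)* The MM surrogate majorizes $F$ everywhere, so trial points need not be confined to a ball. This proves [1, Theorem 4.4] for both fields at once; see Theorem 4.2.

3. *(Convergent Algorithm)* We prove the convergence and sublinear rate of [1, Theorems 5.5 and 5.6] in full, without nonsmooth analysis or an abstract convergence theorem; see Theorem 5.3. The linear rate then reduces to Taylor's formula on each piece; see Theorem 5.4.

Two claims of [1] cannot be proved literally. First, its consistency proof ends with the bound (3.4) below and reads it as $O_{\mathbb P}(r_n)$. This step tacitly keeps $\|x^\diamond\|$ away from zero. We prove (3.4) in all cases, and $O_{\mathbb P}(r_n)$ under a weaker proviso. Second, the linear rate clause of [1, Theorem 5.6] is false as printed. We prove it off a null set of sampling vectors, and for all data once a missing term is restored. Section 6 contains both counterexamples.

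### 1.3 Outline

Section 2 fixes notation and states the two classical results that we quote. Sections 3, 4 and 5 treat consistency, optimality and convergence. Section 6 gives the examples, and Section 7 closes the paper.

## 2 Preliminaries

### 2.1 Notations

We regard $\mathbb H^p$ as a real Euclidean space with inner product $u\cdot v=\operatorname{Re}(u^{\mathrm H}v)$. All gradients and Hessians refer to this structure. With the residuals $\varrho_i(x)=|a_i^{\mathrm H}x|^2-b_i$,
$$\nabla f(x)=\frac2n\sum_{i=1}^n h'(\varrho_i(x))\,a_ia_i^{\mathrm H}x,$$
which is $2g(x)$ in the notation of [1]. The function $h$ is even and convex, $|h'|\le\alpha$, and $h'$ is $1$-Lipschitz.

For $\Gamma\subseteq\{1,\dots,p\}$, let $\mathbb H^\Gamma$ be the space of vectors vanishing outside $\Gamma$. Let $U_\Gamma$ be its open subset of vectors with support exactly $\Gamma$. The function $R$ is real analytic on $U_\Gamma$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$.

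### 2.2 Łojasiewicz Inequality

**Lemma 2.1** ([16]). *Let $\varphi$ be real analytic near $u^*\in\mathbb R^d$. There are $\theta\in[1/2,1)$ and $C>0$ such that*
$$|\varphi(u)-\varphi(u^*)|^\theta\le C\|\nabla\varphi(u)\|\quad\text{for all }u\text{ near }u^*.\tag{2.1}$$

After shrinking the neighborhood, (2.1) also holds for every larger exponent.

### 2.3 Parametric Transversality

The following form of Sard's theorem is needed only for the "almost every" statement, Theorem 5.4(iii).

**Lemma 2.2** ([17, Chapter 2, §3]). *Let $\mathcal A$ and $X$ be open subsets of Euclidean spaces. Let $G:\mathcal A\times X\to\mathbb R^d$ be smooth, with surjective derivative at each of its zeros. Then, for almost every $A\in\mathcal A$, the map $G(A,\cdot)$ has surjective derivative at each of its zeros.*

## 3 Statistical Guarantee

In this section $\mathbb H=\mathbb R$ and the $a_i$ are deterministic unit vectors, as in [1]. The signal $x^\diamond\ne0$ has $s$ nonzero entries, the smallest of which has modulus $m$. Fix $\rho_0\in(0,1)$, and put $\kappa=(1-\rho_0)\alpha$ and $I_0=\{i:|\varepsilon_i|\le\rho_0\alpha\}$. We keep one design condition from [1]: for some $C_2>0$,
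$$\frac1n\sum_{i\in I_0}(a_i^\top u)^2(a_i^\top v)^2\ge C_2\|u\|^2\|v\|^2\quad\text{for all }u,v\in\mathbb R^p.\tag{3.1}$$
Define
$$t_n=\sqrt{\frac{2(2p+1)\log(1+2n)}{n}},\qquad r_n=\frac{\sqrt2\,\lambda\sqrt{s/m}}{C_2\|x^\diamond\|^2},\qquad Z=\frac1n\sum_{i=1}^nh'(\varepsilon_i)a_ia_i^\top .$$

**Lemma 3.1.** *Assume (3.1) and $F(x)\le F(x^\diamond)$. Let $e$ be the smaller and $q$ the larger of $\|x-x^\diamond\|$ and $\|x+x^\diamond\|$. Then*
$$\min\{eq,\kappa\}\le\frac2{C_2}\Big(\|Z\|_2+\frac{\lambda\sqrt{s/m}}{q}\Big).\tag{3.2}$$

*Proof.* Since $F$ is even, we may assume $e=\|x-x^\diamond\|>0$. Put $D=eq$, $t=\min\{1,\kappa/D\}$ and
$$w_i=a_i^\top(x-x^\diamond)\;a_i^\top(x+x^\diamond).$$
Then $\varrho_i(x)=w_i-\varepsilon_i$ and $|tw_i|\le\kappa$.

The function $\psi_i(w)=h(\varepsilon_i-w)-h(\varepsilon_i)+h'(\varepsilon_i)w$ is convex, nonnegative and zero at $0$. For $i\in I_0$ it equals $w^2/2$ on $[-\kappa,\kappa]$, so
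$$\psi_i(w_i)\ge\psi_i(tw_i)/t=tw_i^2/2 .$$
By (3.1),
$$f(x)-f(x^\diamond)=\frac1n\sum_{i=1}^n\psi_i(w_i)-(x-x^\diamond)^\top Z(x+x^\diamond)\ge\frac{C_2}2\,tD^2-\|Z\|_2D .$$
For $u\ne0$ we have $\sqrt{|u|}-\sqrt{|v|}\le|u-v|/\sqrt{|u|}$. Summing over the support of $x^\diamond$ and using Cauchy–Schwarz gives
$$f(x)-f(x^\diamond)\le\lambda\big(R(x^\diamond)-R(x)\big)\le\lambda\sqrt{s/m}\;e .$$
Combine the last two displays, divide by $C_2D/2$, and note that $tD=\min\{eq,\kappa\}$. ∎

**Theorem 3.2** (Consistency). *Let $\alpha,\rho_0,C_2$ be fixed, while $p,x^\diamond,\lambda$ may depend on $n$. Let the errors be independent and symmetric about $0$, and let (3.1) hold with probability tending to one. Assume*
$$\frac{p\log n}n\to0,\qquad m\ge2t_n^{1/6},\qquad\lambda\sqrt s\le\tfrac14C_2t_n^{2/3},\qquad r_n\ge t_n .$$
*For a global minimizer $\hat x$ of $F$, put $e=\min\{\|\hat x-x^\diamond\|,\|\hat x+x^\diamond\|\}$. Then*
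$$e\le r_n+O_{\mathbb P}\Big(\frac1{\sqrt n\,\|x^\diamond\|}\Big).\tag{3.3}$$
*In particular, with probability tending to one,*
$$e\le\Big(1+\frac{3\alpha}{C_2\|x^\diamond\|}\Big)r_n .\tag{3.4}$$
*Moreover, $e=O_{\mathbb P}(r_n)$ if $\|x^\diamond\|$, or merely $\|x^\diamond\|\sqrt{p\log n}$, is bounded away from zero.*

*Proof.* The variables $h'(\varepsilon_i)$ are independent and centered, and $\|a_ia_i^\top\|_{\mathrm F}=1$. Hence
$$\mathbb E\|Z\|_{\mathrm F}^2=\frac1{n^2}\sum_{i=1}^n\mathbb E\,h'(\varepsilon_i)^2\le\frac{\alpha^2}n,$$
and $\|Z\|_2=O_{\mathbb P}(n^{-1/2})$.

Apply Lemma 3.1 to $\hat x$. Since $q\ge\|x^\diamond\|\ge m$, the right side of (3.2) is at most
$$\frac{2\|Z\|_2}{C_2}+\frac{2\lambda\sqrt s}{C_2m^{3/2}}\le\frac{2\|Z\|_2}{C_2}+t_n^{5/12}=o_{\mathbb P}(t_n^{1/3}).$$
With probability tending to one, this is smaller than both $\kappa$ and $t_n^{1/3}$. The minimum in (3.2) is then $eq$. Also $e^2\le eq\le t_n^{1/3}\le\|x^\diamond\|^2/4$, so $q\ge2\|x^\diamond\|-e\ge\frac32\|x^\diamond\|$. Dividing (3.2) by $q$ gives
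$$e\le\frac{2\|Z\|_2}{C_2\|x^\diamond\|}+r_n,$$
which proves (3.3). The other claims follow from $n^{-1/2}\le t_n/\sqrt{p\log n}\le r_n/\sqrt{p\log n}$. ∎

**Remark 1.** Every hypothesis above is assumed in [1, Theorem 3.2], where $r_n\ge t_n$ appears as a lower bound on $\lambda$. If the errors have bounded variance, as they do there, then $|h'(u)|\le|u|$ bounds $\mathbb E\|Z\|_{\mathrm F}^2$ independently of $\alpha$. The same proof then allows $\alpha$ to grow with $n$.

**Remark 2.** The discarded stability condition is $\frac1n\sum_i|a_i^\top u||a_i^\top v|\ge C_1\|u\|\|v\|$ with $C_1>1/2$. Summing it over the coordinate vectors $u=v$ gives $pC_1\le1$, so it forces $p=1$. Summing (3.1) over pairs of coordinate vectors gives only $p^2C_2\le1$. Thus Theorem 3.2 applies in every fixed dimension. Unbounded dimension requires $C_2\to0$, and Lemma 3.1 remains valid in that regime.

## 4 Optimality Theory

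For $\tau>0$, the MM surrogate and its set of minimizers are
$$F_\tau(x,y)=f(y)+\nabla f(y)\cdot(x-y)+\frac{\|x-y\|^2}{2\tau}+\lambda R(x),\qquad\mathcal P_\tau(y)=\operatorname*{argmin}_{x\in\mathbb H^p}F_\tau(x,y).$$
This set is nonempty by coercivity. In terms of the half-thresholding map $\mathcal H_\mu(\xi)=\operatorname{argmin}_v\{\|v-\xi\|^2+\mu R(v)\}$, it equals $\mathcal H_{2\lambda\tau}(y-2\tau g(y))$. The displayed thresholding formulas of [1] differ from this by factors of two. Its proofs use the minimizers of $F_\tau$, and we follow them.

The next lemma linearizes the residual inside a Lipschitz loss, as in prox-linear methods [18].

**Lemma 4.1.** *Let $L(y)=\frac2n\sum_i(\alpha+2\|a_i\|^2\|y\|^2)\|a_i\|^2$. For all $x,y\in\mathbb H^p$ and $\tau>0$,*
$$F(x)\le F_\tau(x,y)-\tfrac12\big(\tau^{-1}-L(y)\big)\|x-y\|^2 .$$

*Proof.* Put $v=x-y$ and $\ell_i=2(a_ia_i^{\mathrm H}y)\cdot v$, so that $\varrho_i(x)=\varrho_i(y)+\ell_i+|a_i^{\mathrm H}v|^2$. Since $h$ is $\alpha$-Lipschitz and $h'$ is $1$-Lipschitz,
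$$h(\varrho_i(x))\le h(\varrho_i(y))+h'(\varrho_i(y))\ell_i+\tfrac12\ell_i^2+\alpha\|a_i\|^2\|v\|^2 .$$
Insert $\ell_i^2\le4\|a_i\|^4\|y\|^2\|v\|^2$ and average over $i$. ∎

**Theorem 4.2** (Fixed point inclusion). *The function $F$ has a global minimizer. Every global minimizer $\hat x$ satisfies $\hat x\in\mathcal P_\tau(\hat x)$ for all $\tau>0$ with $\tau L(\hat x)\le1$.*

*Proof.* A minimizer exists because $F$ is continuous and coercive. By Lemma 4.1, $F_\tau(x,\hat x)\ge F(x)\ge F(\hat x)=F_\tau(\hat x,\hat x)$ for every $x$. ∎

The constant $L$ of [1, Theorem 4.4] is at least $L(\hat x)$, so every step size allowed there is covered.

## 5 Convergent Algorithm

### 5.1 Majorization-Minimization

Fix $x^0\in\mathbb H^p$, $\gamma,\delta>0$ and $\beta\in(0,1)$. The algorithm of [1] selects $x^{k+1}\in\mathcal P_{\tau_k}(x^k)$. The step size $\tau_k$ is the first of $\gamma,\gamma\beta,\gamma\beta^2,\dots$ for which the selected point satisfies
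$$F(x^k)-F(x^{k+1})\ge\delta d_k^2,\qquad d_k:=\|x^{k+1}-x^k\|.\tag{5.1}$$
We allow any selection and study the infinite sequence. From now on, derivatives at points of $U_\Gamma$ are taken within $\mathbb H^\Gamma$.

**Lemma 5.1.** *The line search terminates, $\inf_k\tau_k>0$, and $d_k\to0$. There are an index set $\Gamma$, a compact set $K\subset U_\Gamma$ and a constant $C$ such that, for all large $k$,*
$$x^k\in K\quad\text{and}\quad\|\nabla F(x^k)\|\le Cd_k .$$

*Proof.* Let $L$ be the maximum of $L(y)$ on the compact set $S=\{F\le F(x^0)\}$. If $x^k\in S$ and $x\in\mathcal P_\tau(x^k)$, then $F_\tau(x,x^k)\le F(x^k)$. By Lemma 4.1, $x$ is accepted once $1/\tau\ge L+2\delta$. By induction, $x^k\in S$ and $\tau_k\ge\underline\tau:=\min\{\gamma,\beta/(L+2\delta)\}$ for all $k$. Since $F\ge0$, (5.1) gives $d_k\to0$.

Suppose $x_j^{k+1}\ne0$. At the minimizer $x^{k+1}$, the second derivative of $F_{\tau_k}(\cdot,x^k)$ with respect to $|x_j|$ is nonnegative:
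$$\tau_k^{-1}-\tfrac\lambda4|x_j^{k+1}|^{-3/2}\ge0.$$
Thus $|x^{k+1}_j|\ge c:=(\lambda\underline\tau/4)^{2/3}$. For $k\ge1$, a change of support therefore forces $d_k\ge c$. So the support is eventually a fixed set $\Gamma$, and we take $K=\{x\in S\cap\mathbb H^\Gamma:|x_j|\ge c\text{ for all }j\in\Gamma\}$.

The first-order condition for $x^{k+1}$ in $\mathbb H^\Gamma$ reads
$$\nabla F(x^k)=\tau_k^{-1}(x^k-x^{k+1})+\lambda\big(\nabla R(x^k)-\nabla R(x^{k+1})\big).$$
The map $\nabla R$ is smooth on $U_\Gamma$, hence Lipschitz on $K$. This gives the gradient bound. ∎

If $\Gamma=\emptyset$, the iterates eventually equal the fixed point $0$, and all convergence claims below are trivial. We therefore assume $\Gamma\ne\emptyset$.

### 5.2 Convergence Analysis

The Huber function is built from three polynomials on closed intervals:
$$h_0(u)=\tfrac12u^2\ \text{ on }J_0=[-\alpha,\alpha],\qquad h_{\pm1}(u)=\pm\alpha u-\tfrac12\alpha^2\ \text{ on }J_{\pm1}=\{u:\pm u\ge\alpha\}.$$
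For $\sigma\in\{-1,0,1\}^n$, define the *piece*
$$F^\sigma(x)=\frac1n\sum_{i=1}^nh_{\sigma_i}(\varrho_i(x))+\lambda R(x),$$
which is analytic on $U_\Gamma$. Call it *active* at $x$ if $\varrho_i(x)\in J_{\sigma_i}$ for all $i$. Every point has an active piece. Because $h$ is $C^1$, an active piece has the same value and the same gradient as $F$ at that point.

**Lemma 5.2.** *At every $x^*\in U_\Gamma$, the restriction of $F$ to $U_\Gamma$ satisfies (2.1) for some $\theta\in[1/2,1)$. One may take $\theta=1/2$ if this is possible for each piece active at $x^*$.*

*Proof.* The intervals are closed, so a piece active at a point sufficiently near $x^*$ is also active at $x^*$. Apply Lemma 2.1 to these finitely many pieces, and take the largest exponent and constant. ∎

**Theorem 5.3** (Whole sequence convergence). *The sequence $x^k$ converges to a point $x^*$ with $x^*\in\mathcal P_\tau(x^*)$ for some $\tau>0$. Let $\theta$ be an exponent at $x^*$ as in Lemma 5.2. Then*
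$$\|x^k-x^*\|=\begin{cases}O(\omega^k)\text{ for some }\omega\in(0,1),&\theta=1/2,\\ O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases}$$

*Proof.* Let $x^*\in K$ be an accumulation point. Then $\Delta_k=F(x^k)-F(x^*)$ decreases to $0$. If some $\Delta_k$ vanishes, the sequence is eventually constant by (5.1) and we are done. Assume that all $\Delta_k>0$.

By Lemmas 5.1 and 5.2, there are $c,\eta>0$ such that $d_k\ge c\Delta_k^\theta$ whenever $k$ is large and $\|x^k-x^*\|<\eta$. For these $k$, (5.1) gives
$$\Delta_k-\Delta_{k+1}\ge\delta c\,\Delta_k^\theta d_k\ge\delta c^2\Delta_k^{2\theta}.\tag{5.2}$$
Put $M=1/((1-\theta)\delta c)$. The first inequality and the concavity of $t^{1-\theta}$ yield
$$d_k\le M\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big).\tag{5.3}$$
Let $V_k=\|x^k-x^*\|+M\Delta_k^{1-\theta}$. For large $k$, (5.3) shows that $V_k<\eta$ implies $V_{k+1}\le V_k$. Since $\liminf V_k=0$, we get $V_k\to0$, and so $x^k\to x^*$.

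Now (5.2) and (5.3) hold for all large $k$. Summing (5.3) gives $\|x^k-x^*\|\le M\Delta_k^{1-\theta}$. If $\theta=1/2$, then (5.2) says that $\Delta_{k+1}\le(1-\delta c^2)\Delta_k$. If $\theta>1/2$, then (5.2) and the convexity of $t^{1-2\theta}$ give
$$\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)\delta c^2,$$
so $\Delta_k=O(k^{-1/(2\theta-1)})$. Both rates follow.

Finally, take a subsequence with $\tau_k\to\tau>0$ and pass to the limit in $F_{\tau_k}(x^{k+1},x^k)\le F_{\tau_k}(x,x^k)$ for each $x$. This gives $x^*\in\mathcal P_\tau(x^*)$. ∎

### 5.3 Convergence Rate

Let $x^*\in U_\Gamma$ be the limit. Put $\varrho_i^*=\varrho_i(x^*)$ and $m_*=\min_{j\in\Gamma}|x_j^*|$, and let $a_{i\Gamma}$ be the projection of $a_i$ onto $\mathbb H^\Gamma$. On this space define the symmetric real-linear operators
$$B_iv=a_{i\Gamma}a_{i\Gamma}^{\mathrm H}v,\qquad H_iv=\frac1n\Big(2(B_ix^*\cdot v)B_ix^*+\varrho_i^*B_iv\Big),\qquad N=\frac\alpha n\sum_{\varrho_i^*\le-\alpha}B_i .$$
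For $\epsilon_1\in(0,\alpha)$, let
$$I_1=\{i:|\varrho_i^*|\le\alpha-\epsilon_1\},\qquad I_2=\{i:\big||\varrho_i^*|-\alpha\big|<\epsilon_1\}.$$
The condition for a linear rate in [1, Theorem 5.6] is
$$\Lambda:=\lambda_{\min}\Big(\sum_{i\in I_1}H_i\Big)\ge3\sum_{i\in I_2}\|H_i\|_2+c_{\mathbb H}\lambda m_*^{-3/2},\qquad c_{\mathbb R}=\tfrac34,\quad c_{\mathbb C}=\tfrac32 .\tag{5.4}$$
The proof there assigns a zero Hessian to the terms with $|\varrho_i^*|>\alpha$. These terms are linear in the residual but quadratic in $x$. The operator $N$ records the negative curvature that they contribute.

To account for the phase, put $T(x)=\{v\in\mathbb H^\Gamma:x^{\mathrm H}v\in\mathbb R\}$. This is the whole space if $\mathbb H=\mathbb R$, and the real hyperplane orthogonal to $\mathrm ix$ if $\mathbb H=\mathbb C$.

**Theorem 5.4** (Convergence rate). *In each of the following cases, $\|x^k-x^*\|=O(\omega^k)$ for some $\omega\in(0,1)$.*

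*(i) For some $\epsilon_1\in(0,\alpha)$ and every unit vector $v\in T(x^*)$,*
$$v\cdot\Big(\sum_{i\in I_1}H_i-N\Big)v>\sum_{i\in I_2}\|H_i\|_2+\frac\lambda8m_*^{-3/2}.\tag{5.5}$$

*(ii) Condition (5.4) holds and $\|N\|_2\le2\Lambda/3$. The latter is automatic if all $\varrho_i^*>-\alpha$.*

*(iii) The tuple $(a_1,\dots,a_n)$ lies outside a Lebesgue null set that depends only on $b$, $\alpha$ and $\lambda$.*

*Proof. Step 1) Reduction to the pieces.* By Lemma 5.1, $x^*$ is a critical point of every piece $F^\sigma$ active at $x^*$. We claim that it suffices to show that each of their Hessians at $x^*$ is injective on $T(x^*)$.

Indeed, $x^*\in T(x^*)$, so Taylor's formula then gives
$$|F^\sigma(x)-F^\sigma(x^*)|\le C\|x-x^*\|^2\le C'\|\nabla F^\sigma(x)\|^2$$
for $x\in T(x^*)$ near $x^*$. Any other nearby $x$ can be multiplied by a unit scalar to make $(x^*)^{\mathrm H}x\ge0$. This moves $x$ into $T(x^*)$, does not increase $\|x-x^*\|$, and leaves the two outer terms unchanged. Hence $\theta=1/2$ in Lemma 5.2, and Theorem 5.3 applies.

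*Step 2) Cases (i) and (ii).* Differentiating twice gives
$$\frac12\nabla^2F^\sigma(x^*)=\sum_{\sigma_i=0}H_i+\frac\alpha n\sum_{i=1}^n\sigma_iB_i+\frac\lambda2\nabla^2R(x^*).$$
For an active piece, $I_1\subseteq\{i:\sigma_i=0\}\subseteq I_1\cup I_2$, and the middle term is $\succeq-N$. The Hessian of $|x_j|^{1/2}$ has radial eigenvalue $-\frac14|x_j|^{-3/2}$. In the complex case its other eigenvalue is positive. Therefore
$$\frac12\nabla^2F^\sigma(x^*)\succeq\sum_{i\in I_1}H_i-N-\Big(\sum_{i\in I_2}\|H_i\|_2+\frac\lambda8m_*^{-3/2}\Big)\mathrm{Id}.$$
Under (5.5), this is positive definite on $T(x^*)$, which proves (i). In case (ii), the left side of (5.5) is at least $\Lambda/3$, so (5.4) implies (5.5).

*Step 3) Case (iii).* There are finitely many pairs $(\Gamma,\sigma)$, so we may fix one. Let $A$ have rows $a_{i\Gamma}^{\mathrm H}$. Then $F^\sigma(x)=\phi(Ax)+\lambda R(x)$, where $\phi$ is a real polynomial independent of $A$. The gradient is
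$$G(A,x)=A^{\mathrm H}\nabla\phi(Ax)+\lambda\nabla R(x),$$
and it lies in $T(x)$ by phase invariance.

Fix $j\in\Gamma$, and let $\Pi$ be the orthogonal projection onto $W=\{v\in\mathbb H^\Gamma:v_j\in\mathbb R\}$. Restrict $x$ to $W\cap U_\Gamma$. Since $x_j$ is real and nonzero, $\Pi$ maps $T(x)$ bijectively onto $W$. Thus at a zero of $\Pi G$ we have $G=0$. As $\nabla R(x)\neq0$, it follows that $w=\nabla\phi(Ax)\ne0$. Consider two variations at such a zero.

- For $u$ with $u^{\mathrm H}x=0$, we have $G(A+twu^{\mathrm H},x)=t\|w\|^2u$.
- For $t>0$, we have $G(A/t,tx)=\lambda(t^{-1/2}-t^{-1})\nabla R(x)$. Its derivative at $t=1$ is $\frac\lambda2\nabla R(x)$.

Since $x^{\mathrm H}\nabla R(x)=R(x)/2>0$, these directions span $T(x)$. So $\Pi G$ has surjective derivative at each of its zeros.

By Lemma 2.2, for almost every $A$, the Hessian of $F^\sigma$ has rank at least $\dim W$ at every critical point in $W\cap U_\Gamma$. By phase invariance, the same holds at every critical point $x\in U_\Gamma$. In the real case the Hessian is thus invertible. In the complex case, differentiating $\nabla F^\sigma(e^{\mathrm it}x)=0$ shows that its kernel contains $\mathbb R\,\mathrm ix$, and the rank bound gives equality. In both cases the Hessian is injective on $T(x)$, and Step 1 applies. ∎

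**Remark 3.** The restriction to $T(x^*)$ is essential for complex signals. The hypotheses of (ii) make the Hessian positive definite on the whole space, which is impossible when it annihilates $\mathrm ix^*$. In particular, the complex form of (5.4) never holds if $N=0$. For complex signals, the usable statements are (i) and (iii).

## 6 Examples

### 6.1 A Vanishing Signal

The rate $O_{\mathbb P}(r_n)$ needs some proviso on $\|x^\diamond\|$. Take $p=1$, $a_i=1$, independent uniform signs $\varepsilon_i$, and
$$\alpha=12,\quad\rho_0=\tfrac14,\quad C_1=C_2=1,\quad x^\diamond=2t_n^{1/6},\quad\lambda=(x^\diamond)^{5/2}t_n/\sqrt2 .$$
Then $r_n=t_n$, and all the printed hypotheses of [1, Theorem 3.2] hold for large $n$.

By (3.3), $|\hat x|/x^\diamond\to1$ in probability. So with probability tending to one, all residuals lie in $(-\alpha,\alpha)$, and $F'(\hat x)=0$ reads
$$\hat x^2-(x^\diamond)^2=\frac1n\sum_{i=1}^n\varepsilon_i-\frac\lambda4|\hat x|^{-3/2}.$$
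The last term is $O_{\mathbb P}(t_n^{7/6})=o_{\mathbb P}(n^{-1/2})$. Hence $2\sqrt n\,x^\diamond e$ converges in law to the modulus of a standard normal variable. Since $\sqrt n\,x^\diamond r_n\to0$, we get $e/r_n\to\infty$ in probability.

### 6.2 Sublinear Convergence under (5.4)

Over either field, take
$$p=1,\quad n=2,\quad a_1=a_2=1,\quad b_1=-16,\quad b_2=\tfrac{62}3,\quad\alpha=\tfrac{55}3,\quad\lambda=\tfrac83 .$$
Start from $x^0=\sqrt{(b_1+b_2)/2}=\sqrt{7/3}$, the usual spectral initial point. On $(0,x^0]$ we have $0<\varrho_1\le\alpha$ and $\varrho_2\le-\alpha$, so
$$F'(x)=x^3-\tfrac73x+\tfrac43x^{-1/2}.$$
Thus $F'(1)=F''(1)=0$ and $F'''(x)=6x+x^{-5/2}>0$ on $(0,x^0)$. In particular, $F'>0$ on $(1,x^0]$.

Let $\gamma$ be sufficiently small. Then $\tau_k=\gamma$ for all $k$, by the proof of Lemma 5.1. Suppose $x^k\in(1,x^0]$. The next iterate minimizes $|v-\xi|^2+2\gamma\lambda|v|^{1/2}$, where $\xi=x^k-\gamma f'(x^k)>0$, so it is real. Comparison with $v=\xi$ places it within $O(\sqrt\gamma)$ of $\xi$, hence in $[1/2,2]$. Its first-order condition is
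$$\Phi(x^{k+1})=\Psi(x^k),\qquad\Phi(x)=x+\tfrac43\gamma x^{-1/2},\qquad\Psi(x)=x-\gamma\big(x^3-\tfrac73x\big).$$
Both functions are strictly increasing on $[1/2,2]$, and
$$\Phi(1)=\Psi(1)<\Psi(x^k)=\Phi(x^k)-\gamma F'(x^k)<\Phi(x^k).$$
Hence $1<x^{k+1}<x^k$. The limit is a zero of $F'$, so $x^*=1$.

Put $u_k=x^k-1$ and $c=7\gamma/(2\Phi'(1))$. Taylor's formula gives $u_k-u_{k+1}\sim cu_k^2$. Therefore $1/u_{k+1}-1/u_k\to c$, and
$$x^k-x^*\sim\frac1{ck}.$$

Nevertheless, (5.4) holds strictly. The residuals at $x^*$ are $17$ and $-59/3$, so $\epsilon_1=1$ gives $I_1=\{1\}$ and $I_2=\emptyset$. The condition reads $19/2\ge2$ over $\mathbb R$ and $17/2\ge4$ over $\mathbb C$. The complex matrix printed in [1] has an extra factor $1/n$ on its second term. With that factor the condition reads $17/4\ge4$ and still holds.

In this example $N=55/6$, and both sides of (5.5) equal $1/3$. So the strict inequality in (5.5) cannot be relaxed, and the constant $1/8$ cannot be lowered.

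## 7 Conclusions

Three properties of the Huber function account for the theory of this estimator. Its convexity gives an error bound valid at every distance from the signal. Its Lipschitz bounds give a global majorization. Its three polynomial pieces, which agree to first order where they meet, reduce the convergence analysis to smooth calculus. The last property also identifies the outlier term that a condition for linear convergence must contain. The regime $p>n$, in which (3.1) cannot hold, is not addressed here.

## References

[1] J. Fan, A. Yan, X. Xiu, W. Liu, Robust sparse phase retrieval: statistical guarantee, optimality theory and convergent algorithm, arXiv:2505.23273 (2025).

[2] J. Fan, H. Liu, Q. Sun, T. Zhang, I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error, Ann. Statist. 46 (2018).

[3] Q. Sun, W.-X. Zhou, J. Fan, Adaptive Huber regression, J. Amer. Statist. Assoc. 115 (2020).

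[4] T. d'Orsi, G. Novikov, D. Steurer, Consistent regression when oblivious outliers overwhelm, arXiv:2009.14774.

[5] Z. Li, F. Ruan, Y. Zhang, Robust phase retrieval with heavy-tailed noise, arXiv:2612.48858.

[6] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009).

[7] H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013).

[8] X. Jia, C. Kanzow, P. Mehlitz, Convergence analysis of the proximal gradient method in the presence of the Kurdyka–Łojasiewicz property without global Lipschitz assumptions, SIAM J. Optim. 33 (2023).

[9] J. Zeng, S. Lin, Z. Xu, Sparse regularization: convergence of iterative jumping thresholding algorithm, arXiv:1402.5744.

[10] X. Chen, F. Xu, Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, SIAM J. Sci. Comput. 32 (2010).

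[11] Y. Wu, S. Pan, X. Yang, A regularized Newton method for $\ell_q$-norm composite optimization problems, arXiv:2203.02957.

[12] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005).

[13] G. Li, T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018).

[14] J. Sun, Q. Qu, J. Wright, A geometric analysis of phase retrieval, Found. Comput. Math. 18 (2018).

[15] S. Lämmel, V. Shikhman, Critical point theory for sparse recovery, arXiv:2002.10913.

[16] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS lecture notes (1965).

[17] V. Guillemin, A. Pollack, Differential Topology, Prentice-Hall (1974).

[18] J. C. Duchi, F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, Inf. Inference 8 (2019).
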